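\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}\newcommand{\bO}{\mathbf O}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bc}{\mathbf c}\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}\newcommand{\bs}{\mathbf s}\newcommand{\bt}{\mathbf t}
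\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bet}{\boldsymbol\eta}\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\bmu}{\boldsymbol\mu}\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\dv}{div}

\title{Phase transition for sample means under dimension reductions\\
based on sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the sample mean can be captured by a dimension reduction that is computed from the sample covariance matrix alone. Take $n$ observations of $m$ i.i.d.\ standardized coordinates with a regular law. The largest fraction of the squared length of the sample mean that can be kept in $o(m)$ dimensions tends to $\mu_3^2/(\mu_4-1)$ if $m/n\to0$, and to $1-1/J$ if $m/n\to\infty$. Here $\mu_k$ are the moments and $J$ is the Fisher information. The two limits differ for every non-normal law. For sub-Gaussian laws with a normal component, the first limit persists for $m\le c_0n$, and we find the conditional law of the sample mean given the whole sample covariance matrix when $m=o(n)$. For such non-normal laws with $\mu_3=0$, the CLT for reduced quadratic forms holds for all reductions of this kind when $m/n\to0$, and fails for some when $m/n\to\infty$.
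\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}
\by_j=\bmu+\bG\bx_j,\qquad 1\le j\le n,
\end{equation}
where $\bmu\in\R^q$, $\bG$ is a nonrandom $q\times m$ matrix of rank $q$, and $\bX=(\bx_1,\ldots,\bx_n)=(X_{aj})$ has i.i.d.\ standardized entries. Put
\[
\bar\bx=\frac1n\sum_{j=1}^n\bx_j,\qquad \bxi=\sqrt n\,\bar\bx,\qquad
\bS=\frac1n\sum_{j=1}^n(\bx_j-\bar\bx)(\bx_j-\bar\bx)^\top .
\]
Reducing the data by a $p\times q$ matrix $\bU$ of rank $p$, and then whitening, amounts to multiplying each $\bx_j$ by $\bB=(\bU\bG\bG^\top\bU^\top)^{-1/2}\bU\bG$, which satisfies $\bB\bB^\top=\bI_p$. Yang, Liu, Pan and Zhou \cite{YLPZ} studied the central limit theorem (CLT) for the resulting quadratic forms
\begin{equation}\label{Q}
Q_n(f)=\bxi^\top\bB^\top f(\bB\bS\bB^\top)\bB\bxi
\end{equation}
when $p/n\to0$. Their matrix $\bU$ is nonrandom. The dimensions $q$ and $m$ are then irrelevant, and $Q_n(1)=p+O_P(\sqrt p)$.

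However, in principal component analysis, which motivates \cite{YLPZ}, the matrix $\bU$ is computed from the sample covariance matrix $\bG\bS\bG^\top$. For normal data this does not affect $Q_n(1)$, since $\bxi$ and $\bS$ are independent. No other law has this independence (Geary \cite{Geary}, Lukacs \cite{Lukacs}). So we ask: \emph{how large can $Q_n(1)$ be made by a reduction that sees only the sample covariance matrix?}

We show that the answer changes when $m$ is of the order of $n$. Below this order, only the diagonal of $\bS$ is useful, and only through the skewness. Far above it, $\bS$ reveals as much about the direction of $\bar\bx$ as the whole table of residuals $X_{aj}-\bar x_a$, and the answer is given by the Fisher information.

There are several related lines of work. Pan and Zhou \cite{PZ} proved the CLT for Hotelling's $T^2$ in proportional dimension, and Li, Pan and Zhou \cite{LPZ} recently obtained sharp tail conditions for it. Lopes, Jacob and Wainwright \cite{LJW} used projections independent of the data. L\"auter, Glimm and Kropf \cite{LGK} obtained exact tests from data-dependent projections of normal or left-spherical samples. Bubeck and Ganguly \cite{BG} showed, for log-concave entries, that the off-diagonal part of $\bX\bX^\top$ is asymptotically normal in total variation if $m^3\log^2n=o(n)$, and not if $m^3/n\to\infty$. Hence a joint normal approximation of $(\bxi,\bS)$ cannot answer our question beyond $m\asymp n^{1/3}$. Prediction of a scalar sample mean from its residuals is classical (Kagan, Linnik and Rao \cite{KLR}, Port and Stone \cite{PS}). Auddy and Yuan \cite{AY} showed that independent component analysis (ICA) has linear sample complexity, assuming more than eight moments and nonzero excess kurtosis. A transition of a similar kind has been predicted for matrix denoising by Barbier et al.\ \cite{BCKO}. To our knowledge, the question above has not been studied.

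Section 2 states the results. Section 3 derives them from four lemmas, three of which are proved in the Appendices.

\section{Phase transition for reduced sample means}

\textbf{Assumption}:

{\it $(A.1)$ The entries of $\bX$ are independent copies of a fixed random variable $X$ with $EX=0$, $EX^2=1$ and $EX^4<\infty$.

$(A.2)$ $X$ has an absolutely continuous density $f_0$ with $\int (f_0')^2/f_0<\infty$, and $\{f_0>0\}$ is an interval.

$(A.3)$ $X$ is distributed as the sum of a sub-Gaussian variable and an independent nondegenerate normal variable.}

\medskip
We assume $(A.1)$ throughout. Note that $(A.3)$ implies $(A.2)$. Let $J=\int(f_0')^2/f_0$ be the Fisher information, with $J=\infty$ if there is no absolutely continuous density. Then $J\ge1$, with equality only for the normal law. Put $\psi=-f_0'/f_0$ if $J<\infty$, and read $\psi/J$ as $0$ if $J=\infty$. Let $\mu_k=EX^k$, and under $(A.2)$ define
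\[
\beta=\frac{\mu_3}{\mu_4-1},\quad \rho^2=\frac{\mu_3^2}{\mu_4-1},\quad \sigma^2=1-\rho^2>0,\quad
\bd=\big(\sqrt n(S_{aa}-1)\big)_{a\le m},\quad \bet=\frac{\bxi-\beta\bd}{\sigma}.
\]

A \emph{reduction} is a Borel function $\bB=\bB(\bS)$ whose values are $p\times m$ matrices with $\bB\bB^\top=\bI_p$. Every $\bU$ computed from $\bG\bS\bG^\top$ gives a reduction. If $q=m$, every reduction arises in this way, from $\bU=\bB\bG^{-1}$. Define
\begin{equation}
R_n=\sup_{\bB}\frac{E\|\bB\bar\bx\|^2}{E\|\bar\bx\|^2}=\frac1m\sup_{\bB}EQ_n(1).
\end{equation}
For a nonrandom $\bB$, or for normal data, the ratio equals $p/m$.

\begin{theorem}\label{th1}
Let $\min(m,n)\to\infty$ and $1\le p=o(m)$.
\begin{itemize}
\item[(i)] If $(A.2)$ holds and $m/n\to0$, then $R_n\to\rho^2$.
\item[(ii)] If $(A.3)$ holds, there is $c_0>0$, depending only on the law of $X$, such that $R_n\to\rho^2$ whenever $m\le c_0n$.
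\item[(iii)] If $m/n\to\infty$, then $R_n\to1-1/J$.
\end{itemize}
Under $(A.2)$, we have $\rho^2<1-1/J$ unless $X$ is normal.
\end{theorem}

The next two theorems describe the two phases in more detail. Define $\bth\in\R^m$ by
\[
\theta_a=\frac1{\sqrt n}\sum_{j=1}^n\Big(X_{aj}-\frac{\psi(X_{aj})}{J}\Big),
\qquad\text{so that}\qquad E\|\bxi-\bth\|^2=\frac mJ .
\]

\begin{theorem}\label{th2}
If $n\to\infty$ and $m/n\to\infty$, there are a statistic $\hat\bth=\hat\bth(\bS)$ and a random sign $\varsigma$ such that
\[
E\|\hat\bth-\varsigma\bth\|^2=o(m).
\]
If the law of $X$ is not symmetric, one can take $\varsigma=1$.
\end{theorem}

\begin{theorem}\label{th3}
Under $(A.3)$ there is a constant $C$ such that, for all $m$ and $n$,
\begin{equation}\label{TV}
d_{TV}\big(\mathcal L(\bet,\bS),\,N(\mathbf 0,\bI_m)\otimes\mathcal L(\bS)\big)\le C\sqrt{m/n}.
\end{equation}
If moreover $\mu_3=0$ and $\mu_4\ne3$, the left side tends to $0$ as $n\to\infty$ only if $m/n\to0$.
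\end{theorem}

\begin{corollary}\label{cor}
(a) Assume $(A.3)$, $m/n\to0$ and $p\to\infty$. Let $f$ be a Borel function that is continuous at $1$. Then, for every sequence of reductions,
\[
\frac1{\sqrt p}\Big[\bet^\top\bB^\top f(\bB\bS\bB^\top)\bB\bet-\tr f(\bB\bS\bB^\top)\Big]\xrightarrow{d}N(0,2f^2(1)).
\]
When $\mu_3=0$, the quadratic form here is $Q_n(f)$.

(b) If $X$ is not normal, $n\to\infty$, $m/n\to\infty$ and $p\le n$, there are reductions for which $(Q_n(1)-p)/\sqrt p\to\infty$ in probability.
\end{corollary}

\begin{rmk}
For a non-normal law satisfying $(A.3)$, Theorem \ref{th1} shows that the limit of $R_n$ is constant on an initial interval of ratios $m/n$, and that this interval is bounded. We do not determine its endpoint, nor the limit at intermediate ratios. Some regularity is needed in (i). If $X=\pm1$, then $S_{aa}=1-\xi_a^2/n$ and $nS_{1a}+\xi_1\xi_a\in\mathbb Z$. So $\bS$ determines $\xi_1\xi_a$ unless $2\xi_1\xi_a\in\mathbb Z$, an event of vanishing probability, and $R_n\to1$ however slowly $m$ grows.
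\end{rmk}

\begin{rmk}
Let $\bG=\bI_m$ and $m/n\to\infty$. For an asymmetric law, Theorem \ref{th2} shows that $\hat\bmu=\bar\by-\hat\bth/\sqrt n$ satisfies $(n/m)E\|\hat\bmu-\bmu\|^2\to1/J$. Thus the Cram\'er--Rao bound is attained from the sample mean and sample covariance matrix alone. For a symmetric law $E(\bxi|\bS)=\mathbf 0$, so no function of $\bS$ can be subtracted from $\bar\by$ with any gain, yet the single extra bit $\varsigma$ restores full efficiency. Our $\hat\bth$ uses the law of $X$ and an exhaustive search.
\end{rmk}

\begin{rmk}
Theorem 1 of \cite{YLPZ} is stated for the ratio $Q_n(f)/Q_n(1)$, which is constant when $f$ is constant. The variance $2f^2(1)$ belongs to the unnormalized form \eqref{Q} treated in its proof, so we use that form. No result of \cite{YLPZ} is needed below.
\end{rmk}

\section{Outline of the proofs}

Let $\br_1,\ldots,\br_m\in\R^n$ be the rows of $\bX$, written as columns, and let $\br=(X_1,\ldots,X_n)^\top$ be a generic row. Put $\be=n^{-1/2}(1,\ldots,1)^\top$ and $\bH=\bI_n-\be\be^\top$, so that $\bxi=\bX\be$ and $n\bS=\bX\bH\bX^\top$. Scalar functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product. Constants $c,C$ may depend on the law of $X$ and on fixed test functions. Write
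\[
F_g(\br)=\frac1{\sqrt n}\sum_{j=1}^ng(X_j),\qquad g_0(x)=x-\beta(x^2-1),\qquad g_*(x)=x-\psi(x)/J .
\]
Then $Eg_0(X)=EX^2g_0(X)=0$, $EXg_0(X)=Eg_0^2(X)=\sigma^2$ and $EXg_*(X)=Eg_*^2(X)=1-1/J$. Also $\theta_a=F_{g_*}(\br_a)$ and
\begin{equation}\label{deta}
d_a=F_{x^2-1}(\br_a)-\xi_a^2/\sqrt n,\qquad \sigma\eta_a=F_{g_0}(\br_a)+\beta\xi_a^2/\sqrt n .
\end{equation}
If $g(X)$ is centered and square integrable, then $F_g^2(\br)$ is uniformly integrable in $n$. Hence, for two such functions,
\begin{equation}\label{LLN}
\frac1m\sum_{a=1}^mF_g(\br_a)F_h(\br_a)\to Eg(X)h(X)\quad\text{in }L^1\text{ as }m\to\infty .
\end{equation}

Let $\mathcal F=\sigma(\bS,\xi_2,\ldots,\xi_m)$ and $\Delta_n=E[E(\xi_1|\mathcal F)^2]$. The proofs rest on the following lemmas.

\begin{lemma}\label{lem1}
$R_n^{1/2}\le\Delta_n^{1/2}+C(p/m)^{1/4}$ and $\Delta_n\le1-1/J$.
\end{lemma}

\begin{lemma}\label{lem2}
If $(A.2)$ holds and $m/n\to0$, then $E|E(\eta_1|\mathcal F)|\to0$.
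\end{lemma}

\begin{lemma}\label{lem3}
Under $(A.3)$ there is $c_0>0$ with the following property. If $m\le c_0n$, there is a random vector $\bD$ with exchangeable coordinates and $E\|\bD\|\le C\sqrt{m/n}$ such that
\begin{equation}\label{stein}
E\big[\dv\bF(\bet,\bS)-\bet^\top\bF(\bet,\bS)\big]=E\big[\bD^\top\bF(\bet,\bS)\big]
\end{equation}
for every bounded Borel $\R^m$-valued $\bF$ with bounded continuous derivatives in its first argument. The divergence refers to that argument.
\end{lemma}

\begin{lemma}\label{lem4}
Let $g$ be smooth, with $g',g'',g'''$ bounded and $Eg'(X)=0$. Let $0<\varepsilon<1/3$, and let $\bM$ be a nonrandom $n\times n$ matrix with $\|\bM\|\le1$ and $M_{jj}\ge1-3\varepsilon$ for all $j$. Put $\bt=\bM^\top\br$. Then, for every $\bs\in\{\pm1\}^n$,
\[
\Var\Big(\frac1{\sqrt n}\sum_{j=1}^ns_j\{g(t_j)-g(X_j)\}\Big)\le C\varepsilon .
\]
\end{lemma}

\subsection{The upper bound for $R_n$}

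\begin{proof}[Proof of Lemma \ref{lem1}]
Write $\bxi=\boldsymbol\pi+\boldsymbol\epsilon$, where $\pi_a=E(\xi_a|\bS,\xi_1,\ldots,\xi_{a-1})$. By Jensen's inequality and exchangeability of the rows, $E\|\boldsymbol\pi\|^2\le m\Delta_n$. Given $\bS$, the $\epsilon_a$ are martingale differences. Since $\sum_a(\bB^\top\bB)_{aa}^2\le p$,
\[
E\|\bB\boldsymbol\epsilon\|^2\le E\sum_a(\bB^\top\bB)_{aa}E(\xi_a^2|\bS)\le(pm\,E\xi_1^4)^{1/2}\le C\sqrt{pm}.
\]
This proves the first claim. The second is trivial if $J=\infty$. Otherwise, integration by parts in the direction $\be$ gives
\begin{equation}\label{shift}
E(F_\psi(\br)\,|\,\bH\br)=0,\qquad EF_\psi(\br_1)\xi_1=1,\qquad EF_\psi^2(\br)=J .
\end{equation}
Hence $1=EF_\psi(\br_1)\{\xi_1-E(\xi_1|\mathcal F)\}\le\sqrt{J(1-\Delta_n)}$.
\end{proof}

\subsection{Construction of $\hat\bth$}

The matrix $\bS$ determines $\bX\bH$ up to a rotation. We undo the rotation by ICA, with the $m$ variables in the role of the sample and the $n$ observations in the role of the sources. The use of characteristic functions for ICA goes back at least to \cite{EK}, and the constant $\Lambda$ below is the Fourier distance of \cite{GTW}. ICA alone is not enough: it leaves a small error in each of $n$ entries, while $\theta_a$ is a sum normalized only by $\sqrt n$. Lemma \ref{lem4} deals with this. Its condition $Eg'(X)=0$ plays the same role as the correction term in FastICA \cite{Hyv}.

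\begin{proof}[Proof of Theorem \ref{th2}]
If $X$ is normal, then $\bth=\mathbf 0$. Assume that it is not. There are $\phi\in C_c^\infty(\R)$ with $E\phi'(X)=1$ and $\phi(X)$ arbitrarily close to $\psi(X)/J$ in $L^2$. For $J<\infty$ this follows from density and $E\phi'(X)=E\psi(X)\phi(X)$, and for $J=\infty$ from Lemma A.1. In the symmetric case we replace $\phi$ by its odd part. Fix such a $\phi$, and let $g(x)=x-\phi(x)+E\phi(X)$. Then $g$ satisfies the conditions of Lemma \ref{lem4}, $Eg(X)=0$, and $g$ is as close to $g_*$ as we wish. In particular, we may assume $\lambda=EXg(X)>0$.

Fix a small $\varepsilon>0$. The constants $C$ below do not depend on it. Let $I$ and $I'$ be disjoint sets of $k=\lfloor\sqrt{mn}\rfloor$ rows, so that $n=o(k)$ and $k=o(m)$. Let $\bX_I$ be the corresponding submatrix.

\textbf{First step: the rotation.} Let $\varphi$ and $\varphi_{\bw}$ be the characteristic functions of $X$ and $\bw^\top\br$. Put
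\[
\Lambda=\sup_{t>0}t^{-3}|\varphi(t)-e^{-t^2/2}|\in(0,\infty).
\]
Comparing the factors one at a time gives
\begin{equation}\label{four}
|\varphi_{\bw}(t)-e^{-\|\bw\|^2t^2/2}|\le\Lambda t^3\|\bw\|_\infty,\qquad\|\bw\|\le1,\ t\ge0 .
\end{equation}
Choose $t_0>0$ with $|\varphi(t_0)-e^{-t_0^2/2}|\ge(1-\varepsilon)\Lambda t_0^3$. In the asymmetric case choose $t_1>0$, independently of $\varepsilon$, with $\varphi(t_1)\notin\R$. In the symmetric case let $t_1=0$. Put $\delta=\varepsilon\min(1,\Lambda t_0^3)$.

Call a $k\times n$ matrix $\bY$ admissible if $\bY\bY^\top=n\bS_{II}$, $\bY\be=\mathbf 0$, and the empirical characteristic function of each column is within $\delta$ of $\varphi$ at $t_0$ and $t_1$. The admissible matrices form a compact set. Let $\bY$ be the lexicographically smallest one, or $\mathbf 0$ if there is none. It is a Borel function of $\bS_{II}$.

By Lemma A.2, with probability tending to one, the empirical characteristic function of $\bX_I\bw$ is within $\delta/2$ of $\varphi_\bw$ at $t_0$ and $t_1$, for all $\|\bw\|\le1$. Also $\bX_I$ has rank $n$ with probability tending to one. Indeed, for a small fixed $t>0$, \eqref{four} bounds $|\varphi_\bw(t)|$ away from $1$ on the unit sphere, so Lemma A.2 rules out $\bX_I\bw=\mathbf 0$. From now on we fix $\bX_I$ with these two properties, and take $n$ large.

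The columns of $\bH$ are within $n^{-1/2}$ of the coordinate vectors, so $\bX_I\bH$ is admissible. Thus $\bY$ is admissible too. The two matrices have the same Gram matrix and both annihilate $\be$. Therefore
\[
\bY=\bX_I\bM,\qquad \bM=\bH\bO,\qquad \bM\bM^\top=\bM^\top\bM=\bH,
\]
where $\bO$ is orthogonal, fixes $\be$, and depends only on $\bX_I$. For $a\notin I$ we have $n\bS_{Ia}=\bX_I\bH\br_a=\bY\bM^\top\br_a$. The Moore--Penrose inverse satisfies $\bY^+\bY=\bH$, so
\[
\bt_a:=n\bY^+\bS_{Ia}=\bM^\top\br_a .
\]
These vectors are functions of $\bS$, and they are i.i.d.\ given $\bX_I$.

Each column $\bw$ of $\bM$ has $\|\bw\|^2=1-1/n$ and $|\varphi_\bw-\varphi|\le3\delta/2$ at $t_0$ and $t_1$. By \eqref{four}, $\|\bw\|_\infty\ge1-3\varepsilon$. Two entries of this size cannot lie in one row of $\bM$. We may therefore relabel the $n$ observations so that
\[
o_jM_{jj}\ge1-3\varepsilon\quad\text{for some signs }o_j,\qquad1\le j\le n .
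\]
This changes neither $\bth$ nor the conditional law of the remaining rows. If $o_j=-1$, the $j$th column $\bw$ is within $\sqrt{6\varepsilon}$ of a negative coordinate vector, so $|\varphi_\bw(t_1)-\overline{\varphi(t_1)}|\le t_1\sqrt{6\varepsilon}$. In the asymmetric case this is impossible for small $\varepsilon$, and all $o_j$ equal $1$.

For $\bs\in\{\pm1\}^n$ put $G_\bs(\bt)=n^{-1/2}\sum_js_jg(t_j)$ and $\bar s=n^{-1}\sum_js_jo_j$. Apply Lemma \ref{lem4} to $\bM\,\mathrm{diag}(o_j)$, and use that $g$ is odd in the symmetric case. With $\bt=\bM^\top\br$ we obtain
\begin{equation}\label{stab}
\Var\Big(G_\bs(\bt)-\frac1{\sqrt n}\sum_js_jo_jg(X_j)\Big)\le C\varepsilon .
\end{equation}

\textbf{Second step: the signs.} We need a vector $\bs$, computed from $\bS$, with
\begin{equation}\label{sbar}
|\bar s|\ge1-C\varepsilon .
\end{equation}
In the asymmetric case take $\bs=(1,\ldots,1)$, so that $\bar s=1$. In the symmetric case $EG_\bs(\bt)=0$, and we put $\bc(\bs)=E[G_\bs(\bt)\bt]$. By \eqref{stab} and Bessel's inequality, $E[G_\bs(\bt)\br]$ is within $C\sqrt\varepsilon$ of $\lambda n^{-1/2}(s_jo_j)_j$. Since $\bM\bM^\top=\bH$,
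\begin{equation}\label{cs}
\Big|\,\|\bc(\bs)\|-\lambda\sqrt{1-\bar s^2}\,\Big|\le C\sqrt\varepsilon .
\end{equation}
Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\R^n$ with at most $5^n$ points. Let $[\cdot]_L$ denote clipping to $[-L,L]$, where $L=\varepsilon^{-3/2}$, and set
\[
\hat c(\bs)=\max_{\bu\in\mathcal N}\frac1k\sum_{a\in I'}\big[G_\bs(\bt_a)\,\bu^\top\bt_a\big]_L .
\]
We have $EG_\bs^2(\bt)\le C$ and $E(\bu^\top\bt)^4\le C$. So the product is bounded in $L^{4/3}$, and clipping changes its mean by at most $CL^{-1/3}=C\sqrt\varepsilon$. By Hoeffding's inequality, outside an event of probability at most $2\cdot10^n\exp(-k\varepsilon/(2L^2))\to0$,
\[
\tfrac12\|\bc(\bs)\|-C\sqrt\varepsilon\le\hat c(\bs)\le\|\bc(\bs)\|+C\sqrt\varepsilon\qquad\text{for all }\bs .
\]
Take $\bs$ to minimize $\hat c$. Comparison with $(o_j)_j$ and \eqref{cs} give \eqref{sbar}.

\textbf{Third step: the estimator.} Let $\varsigma$ be the sign of $\bar s$, with $\varsigma=1$ on the exceptional events. For $a\in I\cup I'$ put $\hat\theta_a=0$. For the other rows, let $\hat\theta_a$ be $G_\bs(\bt_a)$ minus its average over those rows. Condition on the rows in $I\cup I'$. Outside the exceptional events, \eqref{stab} and \eqref{sbar} give
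\[
\Var\big(G_\bs(\bt_a)-\varsigma\theta_a\big)\le C\varepsilon+2E(g-g_*)^2(X),\qquad a\notin I\cup I' .
\]
The rows in $I\cup I'$, and the average of the remaining $\theta_a$, contribute $O(k)=o(m)$ to the expected squared error. The displayed bound can be made arbitrarily small by choosing first $g$ and then $\varepsilon$. A diagonal choice therefore gives $m^{-1}\|\hat\bth-\varsigma\bth\|^2\to0$ in probability. Finally, replace $\hat\bth$ by $\mathbf 0$ when $\|\hat\bth\|>2\sqrt m$. By \eqref{LLN} this event has vanishing probability, and the convergence then holds in $L^1$.
\end{proof}

\subsection{The two limits and the CLT}

\begin{proof}[Proof of Theorem \ref{th1}]
In case (ii), apply \eqref{stein} to $\bF=(h(\eta_2,\ldots,\eta_m,\bS),0,\ldots,0)^\top$, and take the supremum over smooth compactly supported $h$ with $|h|\le1$. This gives
\[
E|E(\eta_1|\mathcal F)|\le E|D_1|\le m^{-1/2}E\|\bD\|\le Cn^{-1/2}.
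\]
In case (i), the left side tends to $0$ by Lemma \ref{lem2}. By \eqref{deta}, $\eta_1^2$ is uniformly integrable, so in both cases $E(\eta_1|\mathcal F)\to0$ in $L^2$. Since $E(\xi_1|\mathcal F)=\beta d_1+\sigma E(\eta_1|\mathcal F)$, we get $\Delta_n\to\beta^2(\mu_4-1)=\rho^2$. Lemma \ref{lem1} now gives the upper bounds in (i), (ii) and (iii).

Any unit vector $\bu=\bu(\bS)$ can be taken as the first row of a reduction, and then $Q_n(1)\ge(\bu^\top\bxi)^2$. For $\bu=\bd/\|\bd\|$, \eqref{deta} and \eqref{LLN} give $(\bu^\top\bxi)^2/m\to\mu_3^2/(\mu_4-1)$ in probability. In case (iii), both $\|\bth\|^2/m$ and $\bth^\top\bxi/m$ tend to $1-1/J$. So, for non-normal $X$, Theorem \ref{th2} gives
\begin{equation}\label{inprob}
(\bu^\top\bxi)^2/m\xrightarrow{P}1-1/J\qquad\text{for }\bu=\hat\bth/\|\hat\bth\| .
\end{equation}
Fatou's lemma gives the lower bounds.

Under $(A.2)$, we have $1=Eg_0'(X)=E\psi(X)g_0(X)\le\sqrt{J\sigma^2}$. Equality forces $\psi=g_0/\sigma^2$, so $\log f_0$ is a polynomial of degree at most three on $\{f_0>0\}$. Continuity of $f_0$ forces this interval to be $\R$, and integrability then forces $X$ to be normal.
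\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
By enlarging $C$ we may assume $m\le c_0n$. We use Stein's method in the generator form of \cite{Gotze}. Let $h(\bw,\bS)$ be smooth and compactly supported with $|h|\le1$. Let $\bar h(\bS)$ be its standard normal average in $\bw$, and let $P_t$ be the Ornstein--Uhlenbeck semigroup in $\bw$. The field $\bF=\int_0^\infty\nabla P_th\,dt$ satisfies
\[
h-\bar h=\bw^\top\bF-\dv\bF,\qquad \|\bF\|\le\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t}}}=\frac\pi2 .
\]
By Lemma \ref{lem3}, $|Eh(\bet,\bS)-E\bar h(\bS)|\le C\sqrt{m/n}$. This proves \eqref{TV}.

Now let $\mu_3=0$, so that $\bet=\bxi$. From $\Cov(\xi_1^2,\|\br_1\|^2)=\mu_4-1$ and $\Var(\xi_1^2)=2+(\mu_4-3)/n$, we get $E(\xi_1^2-1)d_1=(\mu_4-3)(n-1)n^{-3/2}$. Suppose that $m\ge k=\lfloor cn\rfloor$ along a subsequence, with $c>0$. By Lyapunov's theorem,
\[
k^{-1/2}\sum_{a\le k}(\xi_a^2-1)d_a\xrightarrow{d}N\big((\mu_4-3)\sqrt c,\,2(\mu_4-1)\big).
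\]
Under the product law in \eqref{TV}, the limit is $N(0,2(\mu_4-1))$. If $\mu_4\ne3$, the distance therefore stays away from $0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In (a), Theorem \ref{th3} allows us to take $\bet$ standard normal and independent of $\bS$. Given $\bS$, the statistic then has the law of $p^{-1/2}\sum_{i\le p}f(\lambda_i)(\gamma_i^2-1)$, where the $\gamma_i$ are i.i.d.\ $N(0,1)$ and the $\lambda_i$ are the eigenvalues of $\bB\bS\bB^\top$. By Lemma A.3 and $E\|\bar\bx\|^2=m/n$, we have $\max_i|\lambda_i-1|\le\|\bS-\bI_m\|\to0$ in probability. This proves (a). Part (b) follows from \eqref{inprob} and $p=o(m)$.
\end{proof}

\appendix
\section*{Appendices}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

Appendix A.1 lists three known results. Lemmas \ref{lem2}, \ref{lem3} and \ref{lem4} are proved in Appendices A.2, A.3 and A.4.

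\subsection{Some lemmas}

\textbf{Lemma A.1} (Huber and Ronchetti \cite[Section 4.4]{HR}). {\it For every law, $J$ is the supremum of $(E\phi'(X))^2/E\phi^2(X)$ over $\phi\in C_c^1(\R)$ with $E\phi^2(X)>0$.} By mollification, one may restrict to $\phi\in C_c^\infty(\R)$.

\medskip\noindent
\textbf{Lemma A.2.} {\it For every real $t$,}
\[
E\sup_{\|\bw\|\le1}\Big|\frac1k\sum_{a=1}^ke^{it\bw^\top\br_a}-Ee^{it\bw^\top\br}\Big|\le C|t|\sqrt{n/k}.
\]
This follows from symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, applied to $\cos(t\,\cdot)-1$ and $\sin(t\,\cdot)$, since $E\|\sum_{a\le k}\pm\br_a\|\le\sqrt{kn}$.

\medskip\noindent
\textbf{Lemma A.3} (Vershynin \cite[Theorem 5.39]{Ver}). {\it Let an $N\times m$ matrix have independent isotropic sub-Gaussian rows. With probability at least $1-2e^{-ct^2}$, all its singular values are within $C\sqrt m+t$ of $\sqrt N$. The constants depend only on the sub-Gaussian norm of the rows.}

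\subsection{Proof of Lemma \ref{lem2}}

We integrate by parts along a vector field that leaves $\bS$ unchanged. Projected fields of this type appear in \cite{BBN,BG}.

Condition on $\br_2,\ldots,\br_m$, and write $\br=\br_1$. Let $\bP$ be the orthogonal projection onto the span of $\be,\br_2,\ldots,\br_m$. Its rank is at most $m$. Put $\bQ=\bI_n-\bP$. Then $(\bS,\xi_2,\ldots,\xi_m)$ is a function of
\[
T=(\bP\bH\br,\ \|\bQ\br\|^2),
\]
and $T$ is a function of $\bH\br$. All bounds below are uniform in $\bP$. For a vector field $\bF$ on $\R^n$, write $\delta(\bF)=\psi(\br)^\top\bF-\dv\bF$. Integration by parts gives $E[h\,\delta(\bF)]=E[\bF^\top\nabla h]$ if $h$ and $\nabla h$ are bounded, and $\bF$ and its derivatives grow at most linearly.

Let $u,v$ be bounded smooth functions with bounded derivatives such that
\[
Eu(X)=Ev(X)=EXu(X)=0,\qquad EXv(X)=1 .
\]
For $v$ one can take an affine function of $\tanh$. Put $a_u=\br^\top\bQ u(\br)$, $a_v=\br^\top\bQ v(\br)$ and
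\[
\bF=n^{-3/2}\{a_v\bQ u(\br)-a_u\bQ v(\br)\}.
\]
Then $\bP\bH\bF=\mathbf 0$ and $(\bQ\br)^\top\bF=0$. So $\bF$ is orthogonal to the gradient of every smooth function of $T$, and $E(\delta(\bF)|T)=0$. We have
\[
n^{3/2}\delta(\bF)=a_v\,\delta(\bQ u(\br))-a_u\,\delta(\bQ v(\br))-\nabla a_v^\top\bQ u(\br)+\nabla a_u^\top\bQ v(\br).
\]
Since $\nabla a_u=\bQ u(\br)+u'(\br)\circ\bQ\br$, and likewise for $v$, the last two terms are $O(n)$ in $L^1$. Since $E\|\bP\br\|^2\le m=o(n)$, we have $a_v/n\to1$ and $a_u/n\to0$ in $L^2$. Finally,
\[
\delta(\bQ u(\br))=\sqrt nF_{\psi u-u'}(\br)-\sum_jP_{jj}(\psi u-u')(X_j)-\sum_{i\ne j}P_{ij}\psi(X_i)u(X_j).
\]
The functions $\psi$, $u$ and $\psi u-u'$ are centered and square integrable. So the last two sums have second moment at most $C\tr\bP^2\le Cm$. The same holds for $v$. It follows that $\delta(\bF)-F_{\psi u-u'}(\br)\to0$ in $L^1$.

Let $\mathcal K$ be the set of centered $g\in L^2(f_0)$ for which $E|E(F_g(\br_1)|\mathcal F)|\to0$. It is a closed subspace, since $g\mapsto F_g$ is an isometry into $L^2$. It contains the functions $\psi u-u'$ just considered, and it contains $\psi$ by \eqref{shift}. Let $\mathcal I=\{f_0>0\}$. By subtracting a constant from $u$, we see that $\mathcal K$ contains $\psi u-u'=-(f_0u)'/f_0$ for every $u\in C_c^\infty(\mathcal I)$ with $EXu(X)=0$.

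Suppose that $h\in L^2(f_0)$ is orthogonal to $\mathcal K$. Then there is a constant $b$ such that $\int h\,(f_0u)'=b\int xf_0u$ for all $u\in C_c^\infty(\mathcal I)$. By $(A.2)$, both $f_0$ and $1/f_0$ are locally in the Sobolev space $H^1$ on $\mathcal I$. By approximation we may therefore take $u=w/f_0$ for any $w\in C_c^\infty(\mathcal I)$. Thus $h'=-bx$ as a distribution on the interval $\mathcal I$, and $h$ is a linear combination of $1$ and $x^2$. The function $g_0$ is orthogonal to both, so $g_0\in\mathcal K$. The lemma follows from \eqref{deta}. \qed

\subsection{Proof of Lemma \ref{lem3}}

By $(A.3)$, we may write
\[
\bX=\bV+\tau\bW^{(2)},\qquad \bV=\bX^0+\tau\bW^{(1)},
\]
where $\tau>0$, the matrices $\bX^0,\bW^{(1)},\bW^{(2)}$ are independent, the first has i.i.d.\ centered sub-Gaussian entries, and the other two are standard normal. The entries of $\bV$ have variance $1-\tau^2\ge1/2$.

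\textbf{First step: reduction to one observation.} Put $X_a^*=X^0_{a1}+2\tau W^{(1)}_{a1}$ and
\[
\zeta_a=\frac\sigma\tau W^{(1)}_{a1}-\frac1\sigma\big\{g_0(X_a^*)+2\beta\tau^2\big\}.
\]
We have $X_a^*=X_{a1}+\tau(W^{(1)}_{a1}-W^{(2)}_{a1})$, and the last term is $N(0,2\tau^2)$ and independent of $\bX$. So the expression in braces has conditional mean $g_0(X_{a1})$ given $\bX$. Hence
\[
E\zeta_aX_{a1}^l=\sigma E\Big[\frac{d}{dX}X^l\Big]-\sigma^{-1}EX^lg_0(X)=0,\qquad l=0,1,2 .
\]
Since $\bW^{(2)}$ is independent of $(\zeta_a,\bV)$, this implies
\begin{equation}\label{orth}
E\zeta_aV_{a1}^l=0,\qquad l=0,1,2 .
\end{equation}
The standard normal variable $(\bW^{(1)}\be)_a$ enters $\eta_a$ with coefficient $\tau/\sigma$, and enters neither $\bS$ nor the other coordinates of $\bet$. Integrate by parts in this variable, and use exchangeability of the columns. For the $a$th coordinate $(\bF)_a$ of $\bF$, we get
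\[
E\,\partial_a(\bF)_a=\frac{\sigma\sqrt n}\tau EW^{(1)}_{a1}(\bF)_a=\sqrt n\,E\zeta_a(\bF)_a+\sigma^{-1}EF_{g_0}(\br_a)(\bF)_a .
\]
By \eqref{deta}, this is \eqref{stein} with $D_a=\sqrt nE(\zeta_a|\bxi,\bS)-\beta\xi_a^2/(\sigma\sqrt n)$. It remains to prove
\begin{equation}\label{key}
E\|E(\bze|\bxi,\bS)\|\le C\sqrt m/n .
\end{equation}

\textbf{Second step: comparison with a spiked matrix.} Let $\bv$ be the first column of $\bV$. Let $\bar\bv$ be the mean of the other columns $\bv_2,\ldots,\bv_n$, and let $\bA=\sum_{j\ge2}(\bv_j-\bar\bv)(\bv_j-\bar\bv)^\top$. For a small $c>0$,
\begin{equation}\label{expm}
Ee^{c\|\bv\|^2}\le2^m,\qquad Ee^{c(n-1)\|\bar\bv\|^2}\le2^m .
\end{equation}
Together with Lemma A.3, this shows that, for small $c_0$, the event $\{\bA\succeq n\bI_m/4,\ \|\bar\bv\|\le1\}$ has probability $1-O(e^{-cn})$. Further conditioning only increases the left side of \eqref{key}. So we fix $\bv_2,\ldots,\bv_n$ in this event for the rest of the proof.

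Put $\by=\bv-\bar\bv$, $\nu=1-1/n$ and
\[
\alpha(\by)=\alpha_0(\by^\top\bA^{-1}\by),\qquad \alpha_0(x)=\frac{\nu}{1+\sqrt{1+\nu x}}\in(0,\tfrac12],\qquad
\bT=\bA^{1/2}+\alpha(\by)\by\by^\top\bA^{-1/2}.
\]
Since $2\alpha_0(x)+x\alpha_0^2(x)=\nu$,
\[
\bT\bT^\top=\bA+\nu\by\by^\top=\bV\bH\bV^\top,\qquad \bV\be=\sqrt n\,\bar\bv+\by/\sqrt n .
\]
By rotation invariance of $\bW^{(2)}$, the conditional law of $(\bxi,n\bS)$ given $(\bze,\by)$ can be generated as follows. Add independent $N(0,\tau^2)$ noise to each entry of the vector $\bV\be$ and of the $m\times(n-1)$ matrix $(\bT,\mathbf 0)$. Then multiply the noisy matrix by its transpose.

Let $\kappa=4/\tau^2$, and consider the auxiliary observation
\[
(\bZ_1,\bZ_2)=\Phi(\by)+\text{standard normal noise},\qquad
\Phi(\by)=\sqrt{\kappa/n}\,\big(\by,\ \alpha(\by)\by\by^\top\big)\in\R^m\times\R^{m\times m}.
\]
The vector $\sqrt n\,\bar\bv+\bZ_1/\sqrt\kappa$ is $\bV\be$ plus noise of variance $\tau^2/4$. The matrix $\bA^{1/2}+\sqrt{n/\kappa}\,\bZ_2\bA^{-1/2}$ is $\bT$ plus noise whose rows are independent with covariance $(n/\kappa)\bA^{-1}\preceq\tau^2\bI_m$. So $(\bxi,\bS)$ can be generated from $(\bZ_1,\bZ_2)$ and additional independent noise. By Jensen's inequality, it suffices to prove \eqref{key} with $(\bZ_1,\bZ_2)$ in place of $(\bxi,\bS)$.

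\textbf{Third step: the second moment.} We use a truncated second moment, as is usual for spiked matrices \cite{PWBM}. Fix $\varepsilon\in(0,1]$ so small that
\begin{equation}\label{subg}
E\exp\{8\kappa(\bc^\top\bv)^2\}\le2\qquad\text{whenever }\|\bc\|^2\le\varepsilon .
\end{equation}
Put $\tilde\zeta_a=\zeta_aI(|y_a|\le n^{1/8})I(\|\by\|^2-y_a^2\le\varepsilon n)$. By \eqref{expm}, $P(\|\by\|^2>\varepsilon n)=O(e^{-cn})$ if $c_0$ is small enough. Hence $E\|\bze-\tilde\bze\|=O(n^{-2})$.

The density of $\bZ=(\bZ_1,\bZ_2)$ given $\by$, relative to the standard normal law $P_0$, is $L_\by=\exp(\langle\Phi(\by),\bZ\rangle-\|\Phi(\by)\|^2/2)$. Let primes denote an independent copy of $(\bze,\bv)$. By Bayes' formula and the Cauchy--Schwarz inequality,
\[
E\|E(\tilde\bze|\bZ)\|=\int\|E_{\bze,\by}\,\tilde\bze L_\by\|\,dP_0
\le\Big(\sum_{a=1}^mE\,\tilde\zeta_a\tilde\zeta_a'\,e^{\langle\Phi(\by),\Phi(\by')\rangle}\Big)^{1/2}.
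\]
It is therefore enough to show that each summand is $O(n^{-2})$.

Fix $a$. Put $s=y_a$ and $t=y_a'$. Let $\bz,\bz'$ be $\by,\by'$ with the $a$th coordinate replaced by $0$. Put
\[
\omega=\bz^\top\bz'/\sqrt n,\qquad b_0=\alpha(\bz)\alpha(\bz'),\qquad \chi=I(\|\bz\|^2\le\varepsilon n),\qquad\chi'=I(\|\bz'\|^2\le\varepsilon n).
\]
Then
\[
e^{\langle\Phi(\by),\Phi(\by')\rangle}=K\Big(\alpha(\by)\alpha(\by'),\ \omega+\frac{st}{\sqrt n}\Big),\qquad
K(b,u)=\exp\Big(\frac{\kappa u}{\sqrt n}+\kappa bu^2\Big).
\]
On the truncation event, $|st|/\sqrt n\le1$. For $0\le b\le1/4$ and $|u-\omega|\le1$, the derivatives of $K$ of order at most four are bounded by $Ce^{\kappa\omega^2}$. By \eqref{subg} and $\|\bar\bv\|\le1$, we have $E\chi e^{4\kappa\omega^2}\le C$.

The first two derivatives of $\alpha_0$ are bounded on $[0,\infty)$, and $\|n\bA^{-1}\|\le4$. Therefore
\[
\alpha(\by)=\alpha(\bz)+\frac{\ell(s)}n+O\Big(\frac{\Xi}{n^2}\Big),\qquad
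\ell(s)=\frac{d\alpha_0}{dx}(\bz^\top\bA^{-1}\bz)\,\big\{2s(n\bA^{-1}\bz)_a+s^2(n\bA^{-1})_{aa}\big\}.
\]
Here and below, $\Xi$ denotes a variable each of whose moments is bounded uniformly in $m$, $n$ and $a$. Let $\tilde\ell(t)$ be the corresponding polynomial for the copy. On the truncation event, Taylor's formula gives
\begin{align*}
e^{\langle\Phi(\by),\Phi(\by')\rangle}
={}&\sum_{l=0}^3\frac{(st)^l}{l!\,n^{l/2}}\,\partial_u^lK
+\frac{\alpha(\bz')\ell(s)+\alpha(\bz)\tilde\ell(t)}n\Big(\partial_bK+\frac{st}{\sqrt n}\,\partial_b\partial_uK\Big)\\
&+O\big(n^{-2}\,\Xi\,e^{\kappa\omega^2}\big),
\end{align*}
where all derivatives are taken at $(b_0,\omega)$. Multiply by $\tilde\zeta_a\tilde\zeta_a'$ and take expectations. By H\"older's inequality, the remainder contributes $O(n^{-2})$.

The pairs $(\zeta_a,s)$, $(\zeta_a',t)$ and $(\bz,\bz')$ are independent. Apart from the term with $l=3$, every monomial in the expansion has degree at most two in $s$ or degree at most two in $t$. By \eqref{orth} and the sub-Gaussian tail,
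\[
E\zeta_as^lI(|s|\le n^{1/8})=O(n^{-2}),\qquad l=0,1,2 .
\]
So these monomials also contribute $O(n^{-2})$. The term with $l=3$ carries the factor $n^{-3/2}$. It remains to prove
\begin{equation}\label{odd}
E\,\chi\chi'\,\partial_u^3K(b_0,\omega)=O(n^{-1/2}).
\end{equation}

\textbf{Fourth step: the cubic term.} Let $\bar b=\alpha_0^2(E\bz^\top\bA^{-1}\bz)$, which is nonrandom. Since $\Var(\bz^\top\bA^{-1}\bz)\le Cm/n^2$, we have $E(b_0-\bar b)^2\le C/n$. The function $h(u)=\frac{d^3}{du^3}e^{\kappa\bar bu^2}$ is odd, and
\[
|\partial_u^3K(b_0,\omega)-h(\omega)|\le C\big(n^{-1/2}+|b_0-\bar b|\big)e^{\kappa\omega^2}.
\]
Put $\bc=\bz/\sqrt n$. Then $\omega=\bc^\top\bv'-\bc^\top\bar\bv$. The last term is $O(n^{-1/2})$ in $L^2$, and it is at most $1$ in modulus when $\chi=1$. Also $P(\chi'=0)=O(e^{-cn})$. By the Cauchy--Schwarz inequality, the left side of \eqref{odd} equals $E\chi h(\bc^\top\bv')+O(n^{-1/2})$.

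Fix $\bz$ with $\chi=1$. Since $h$ is odd,
\[
2Eh(\bc^\top\bv')=Eh(\bc^\top\bv')-Eh(-\bc^\top\bv').
\]
We use Lindeberg's method and replace $v_i'$ by $-v_i'$ one coordinate at a time. The first two moments agree, and $|h'''(u)|\le Ce^{\kappa u^2}$. By \eqref{subg}, the $i$th replacement costs at most $C|c_i|^3$. Finally, $E\sum_i|c_i|^3\le Cm/n^{3/2}\le Cn^{-1/2}$. This proves \eqref{odd}, and with it \eqref{key}. \qed

\subsection{Proof of Lemma \ref{lem4}}

In each row and each column of $\bM$, the squares of the off-diagonal entries sum to at most $6\varepsilon$. Each column of $\bM-\bI_n$ has squared norm at most $6\varepsilon$. Replacing $g(X_j)$ by $g(M_{jj}X_j)$ changes the variable in the lemma by a sum of independent terms with total variance at most $C\varepsilon^2$. So it suffices to bound the variance of
\[
\Psi(\br)=\frac1{\sqrt n}\sum_js_j\{g(t_j)-g(M_{jj}X_j)\}.
\]
Its gradient is given by
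\[
\sqrt n\,\nabla\Psi=\bM\big[\bs\circ(g'(\bt)-g'(\br))\big]+(\bM-\bI_n)\big[\bs\circ g'(\br)\big]
+\big(s_j\{g'(X_j)-M_{jj}g'(M_{jj}X_j)\}\big)_j .
\]
The first and third terms have expected squared norm at most $C\varepsilon n$, because $g'$ is bounded and Lipschitz. The variables $s_jg'(X_j)$ are independent and centered. So the second term has expected squared norm $\|\bM-\bI_n\|_F^2\,Eg'(X)^2\le C\varepsilon n$. Thus $E\|\nabla\Psi\|^2\le C\varepsilon$. Next,
\[
\sqrt n\,\partial_i^2\Psi=\sum_{j\ne i}s_jM_{ij}^2g''(t_j)+s_iM_{ii}^2\{g''(t_i)-g''(M_{ii}X_i)\}.
\]
Hence $|\partial_i^2\Psi|\le b_i:=Cn^{-1/2}(\varepsilon+|t_i-M_{ii}X_i|)$. The bound $b_i$ does not depend on $X_i$, and $\sum_iEb_i^2\le C\varepsilon$.

Let $\br^{(i)}$ be $\br$ with $X_i$ replaced by $0$. Then
\[
|\Psi(\br)-\Psi(\br^{(i)})|\le|X_i|\,|\partial_i\Psi(\br^{(i)})|+X_i^2b_i,\qquad
|\partial_i\Psi(\br^{(i)})|\le|\partial_i\Psi(\br)|+|X_i|b_i .
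\]
The variable $X_i$ is independent of $\br^{(i)}$ and has a finite fourth moment. The Efron--Stein inequality now gives
\[
\Var\Psi\le\sum_iE\{\Psi(\br)-\Psi(\br^{(i)})\}^2\le C\Big(E\|\nabla\Psi\|^2+\sum_iEb_i^2\Big)\le C\varepsilon .
\]
This completes the proof. \qed

\end{document}
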